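# Strong convergence without viscosity for angle-bounded polynomial variational inequalities: an o-minimal growth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity terms are added to extragradient methods because the plain methods may converge only weakly in a Hilbert space. This article shows that, for a large class of problems, the need for such a term depends on the growth of the functions used to write the constraints. The feasible set is given by finitely many convex polynomial inequalities and a constraint $Tu\in Q$, where $T$ is bounded and linear and $Q\subset\mathbb R^m$ is closed and convex. The operator is Lipschitz continuous. On the feasible set it is a nonnegative scalar function times an angle-bounded polynomial operator (for example, the gradient of a convex polynomial) whose variational inequality is solvable. If $Q$ is semialgebraic, or definable in any polynomially bounded o-minimal structure, the self-adaptive subgradient extragradient method converges strongly without viscosity. No compactness, error bound, constraint qualification or weak continuity is assumed. In contrast, strong convergence can fail for a positive definite quadratic under one exponential cone constraint. Hence an o-minimal structure guarantees strong convergence for this class if and only if it is polynomially bounded.

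**Keywords:** variational inequality problem, subgradient extragradient method, strong convergence, angle-bounded operator, o-minimal structure, exponential cone

**MSC 2020:** 47J25, 47H05, 65K15, 03C64, 90C25

## 1 Introduction

This article asks when the subgradient extragradient method converges in norm without a device that forces it to. Let $\mathcal E$ be a real Hilbert space, let $\mathcal M\subset\mathcal E$ be nonempty, closed and convex, and let $\mathcal K:\mathcal E\to\mathcal E$. The *variational inequality problem* is:

$$\text{Find } r^*\in\mathcal M\ \text{ such that }\ \langle\mathcal K(r^*),y-r^*\rangle\ge0,\quad\forall y\in\mathcal M.\tag{VIP}$$

Its solution set is denoted by $\mathrm{VI}(\mathcal M,\mathcal K)$. A *polynomial* on $\mathcal E$ is a finite sum of maps $u\mapsto B(u,\dots,u)$ with $B$ bounded and multilinear, constants included. We consider feasible sets

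$$\mathcal M=\{u\in\mathcal E:\ h_1(u)\le0,\dots,h_l(u)\le0,\ Tu\in Q\},\tag{1}$$

where $h_1,\dots,h_l$ are convex polynomials, $T:\mathcal E\to\mathbb R^m$ is bounded and linear, and $Q\subset\mathbb R^m$ is closed and convex. The operator is subject to the following conditions.

($\mathcal K$1) $\mathcal K$ is Lipschitz continuous on $\mathcal E$, with constant $L>0$.

($\mathcal K$2) On $\mathcal M$ we have $\mathcal K(u)=\lambda(u)\mathcal G(u)$, where $\lambda:\mathcal M\to[0,\infty)$ and $\mathcal G:\mathcal E\to\mathcal E$ is a polynomial that is *angle-bounded* [4]. This means that, for some $\sigma>0$,

$$\langle\mathcal G(y)-\mathcal G(x),z-y\rangle\le\sigma\langle\mathcal G(z)-\mathcal G(x),z-x\rangle,\quad\forall x,y,z\in\mathcal E.$$

($\mathcal K$3) $\mathrm{VI}(\mathcal M,\mathcal G)\neq\emptyset$.

Gradients of convex functions are angle-bounded. So are monotone linear operators with $\langle Ax,y\rangle^2\le c\langle Ax,x\rangle\langle Ay,y\rangle$, and sums of the two kinds. An operator satisfying ($\mathcal K$2) is quasimonotone on $\mathcal M$, but need not be pseudomonotone or sequentially weakly continuous.

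The extragradient method of Korpelevich [18] is

$$y_n=P_{\mathcal M}(u_n-\rho_n\mathcal K(u_n)),\qquad u_{n+1}=P_{\mathcal M}(u_n-\rho_n\mathcal K(y_n)).\tag{2}$$

Censor, Gibali and Reich [9] replaced the second projection by a projection onto a half-space, and Tseng [28] replaced it by

$$u_{n+1}=y_n+\rho_n(\mathcal K(u_n)-\mathcal K(y_n)).\tag{3}$$

The general theory gives only weak convergence for these methods. For this reason, ur Rehman, Kumam, Ozdemir, Yildirim and Kumam [26] combine the method of [9] and self-adaptive step sizes with a viscosity step [23] or a shrinkage toward the origin. Their article is our starting point, although we use none of its convergence theorems.

Norm convergence can indeed fail. Examples were found by Baillon [1] for gradient flows, by Güler [14] for the proximal point method and by Hundal [15] for alternating projections; recent ones are in [3,7,8]. The known sufficient conditions include compactness, evenness or oddness [2,5,6], the convergence condition of [24], and special geometry such as that of the $\ell_1$-ball [11]. In finite dimensions, convergence of gradient trajectories follows from the gradient inequality of Kurdyka [19], which holds in *every* o-minimal structure. In infinite dimensions such an inequality need not hold even for a quadratic function. These results do not cover, for instance, a general ill-posed least-squares problem with one linear matrix inequality.

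We prove three results.

1. Let $\mathcal M$ have the form (1), with $Q$ definable in a polynomially bounded o-minimal structure, and let ($\mathcal K$1)–($\mathcal K$3) hold. Then the self-adaptive method of [26] converges strongly with its viscosity step deleted, and so do (2) and (3) with the same step sizes (Theorem 3.7). The reason is the estimate
$$\|u_s-u_t\|^2\le C\big(\|u_s-r^*\|^2-\|u_t-r^*\|^2\big),\qquad s\le t,\tag{4}$$
which holds for $r^*\in\mathrm{VI}(\mathcal M,\mathcal G)$ and all large $s$. The constant $C$ depends neither on $\mathcal E$ nor on $T$ (Theorem 3.6).
2. Strong convergence can fail when $l=0$, $Q\subset\mathbb R^3$ is the exponential cone and $\mathcal K$ is a positive diagonal operator on $\ell_2$ (Theorem 3.8). For $l=0$ and operators satisfying ($\mathcal K$1)–($\mathcal K$3), three is the least dimension of $Q$ in which failure can occur.
3. Consequently, the first statement holds for the convex sets $Q$ of an o-minimal structure exactly when that structure is polynomially bounded (Theorem 3.9).

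The closest antecedent of (4) known to us is the work of Kirchheim, Kopecká and Müller [17] on products of projections onto subspaces of finite dimension or codimension. Our proof has two parts. Polynomial boundedness prevents the iterates from travelling along a straight segment while their distance to $r^*$ barely decreases. An induction on the number of linear functionals in the constraints then shows that any failure of (4) would produce such a segment at some scale.

Section 2 collects auxiliary facts. Section 3 contains the method and the proofs, and Section 4 gives examples.

## 2 Preliminaries

An *o-minimal structure* on the real field is a sequence of Boolean algebras of subsets of $\mathbb R^n$, $n\ge1$, whose members are called *definable*. It contains the semialgebraic sets and is closed under products and coordinate projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

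The structure is *polynomially bounded* if every definable $g:\mathbb R\to\mathbb R$ satisfies $|g(s)|\le s^N$ for some $N$ and all large $s$. Examples are the semialgebraic sets, the globally subanalytic sets, and the expansion of the latter by all real power functions [13,21].

**Lemma 2.1.** [13] *Let $A\subset\mathbb R^k\times\mathbb R^n$ be definable, with fibres $A_a\subset\mathbb R^n$. The number of connected components of $A_a$ is bounded independently of $a$. Moreover, there is a definable map that selects a point from each nonempty fibre.*

**Lemma 2.2.** (Miller [21,22])

(1) *If an o-minimal structure is not polynomially bounded, then $\exp$ is definable in it.*

(2) *Let $g:(0,\infty)\times[0,1]\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. There is a finite set $J\subset\mathbb R$ such that, for each $v\in[0,1]$, either $g(s,v)=0$ for all large $s$, or $g(s,v)/s^{j}$ has a finite nonzero limit as $s\to\infty$ for some $j\in J$.*

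Fix a free ultrafilter $\mathcal U$ on $\mathbb N$; "almost all" refers to $\mathcal U$. Let ${}^*\mathbb R=\mathbb R^{\mathbb N}/\mathcal U$, an ordered field, and let $\mathcal O$ be the subring represented by bounded sequences. By a diagonal argument, countably many closed intervals of ${}^*\mathbb R$ with the finite intersection property have a common point. The next lemma is a version of a theorem of Kaplansky [16] on modules over valuation rings.

**Lemma 2.3.** *Let $\Lambda$ be a countably generated $\mathcal O$-submodule of an $n$-dimensional vector space over ${}^*\mathbb R$. There is a basis $e_1,\dots,e_n$ such that $\sum_ic_ie_i\in\Lambda$ implies $c_ie_i\in\Lambda$ for each $i$.*

**Proof.** We use induction on $n$, the case $n=1$ being trivial. Choose $e_n\ne0$ and put $I=\{t:te_n\in\Lambda\}$. If $t\in I$ and $|t'|\le|t|$, then $t'\in I$. By induction, the image of $\Lambda$ modulo $e_n$ is $\bigoplus_{i<n}I_i\bar e_i$ for some basis $(\bar e_i)$ and countably generated modules $I_i\subset{}^*\mathbb R$. It suffices to lift each $\bar e_i$ to a vector $e_i$ with $I_ie_i\subset\Lambda$.

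We may assume that $I_i\neq0$, with generators $0<a_1\le a_2\le\cdots$. Take any lift $e_i'$. The sets

$$A_k=\{t:\ a_k(e_i'+te_n)\in\Lambda\}$$

are nonempty and decreasing, and $A_k$ is a coset of $a_k^{-1}I$. We need a common point.

If the sequence does not stabilize, pass to a strictly decreasing subsequence and choose $t_k\in A_k\setminus A_{k+1}$. For $j>k$, the module $a_{k+1}^{-1}I$ contains $t_j-t_{k+1}$ but not $t_k-t_{k+1}$. Hence $|t_j-t_{k+1}|<|t_k-t_{k+1}|$. The closed intervals with centre $t_{k+1}$ and radius $|t_k-t_{k+1}|$ therefore have the finite intersection property. The $k$th interval lies in $A_k$, so the sets $A_k$ have a common point. □

By equivalence of norms, there is $c_d\ge1$ such that every real polynomial $\pi(\theta)=\sum_{j\le d}\pi_j\theta^j$ satisfies

$$\sum_j|\pi_j|\le c_d\max_{[0,1]}|\pi|.\tag{5}$$

**Lemma 2.4.** *Let $\mathcal G$ be an angle-bounded polynomial of degree at most $d$, and let $r^*\in\mathrm{VI}(\mathcal M,\mathcal G)$. Then, with $\kappa=\max\{1,\sigma c_d\}$,*

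$$|\langle\mathcal G(y),z-r^*\rangle|\le\kappa\big(\langle\mathcal G(y),y-r^*\rangle+\langle\mathcal G(z),z-r^*\rangle\big),\quad\forall y,z\in\mathcal M.\tag{6}$$

**Proof.** Take $r^*=0$ and put $q(z)=\langle\mathcal G(z)-\mathcal G(0),z\rangle$. Angle-boundedness with $y=x$ shows that $\mathcal G$ is monotone. With $x=0$ it gives

$$\langle\mathcal G(y)-\mathcal G(0),\pm z\rangle\le q(y)+\sigma q(\pm z).$$

The polynomial $\pi(\theta)=\langle\mathcal G(\theta z)-\mathcal G(0),z\rangle$ is nondecreasing and vanishes at $0$. By (5), $q(-z)=-\pi(-1)\le c_dq(z)$. Since $\langle\mathcal G(0),\cdot\rangle\ge0$ on $\mathcal M$, we obtain

$$|\langle\mathcal G(y),z\rangle|\le q(y)+\sigma c_dq(z)+\langle\mathcal G(0),z\rangle,$$

which implies (6). □

## 3 Main results

The following method is Algorithm 3 of [26] without its viscosity step. The choice $\varphi_n=0$ gives the monotone step size rule.

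---

**Algorithm 1** (Self-adaptive subgradient extragradient method)

**Step 0:** Choose $u_1\in\mathcal M$, $\rho_1>0$, $\mu\in(0,1)$ and $\varphi_n\ge0$ with $\bar\rho:=\rho_1+\sum_n\varphi_n<\infty$.

**Step 1:** Compute $y_n=P_{\mathcal M}(u_n-\rho_n\mathcal K(u_n))$.

**Step 2:** With $\mathcal E_n=\{z:\langle u_n-\rho_n\mathcal K(u_n)-y_n,z-y_n\rangle\le0\}$, compute $u_{n+1}=P_{\mathcal E_n}(u_n-\rho_n\mathcal K(y_n))$.

**Step 3:** Put

$$\rho_{n+1}=\min\left\{\rho_n+\varphi_n,\ \frac{\mu\|u_n-y_n\|}{\|\mathcal K(u_n)-\mathcal K(y_n)\|}\right\},$$

reading the fraction as $+\infty$ if its denominator vanishes. Increase $n$ and return to Step 1.

---

The analysis uses a single inequality, of the kind familiar from relative-error proximal methods [27]. Let $\beta\in(0,1]$. A *$\beta$-run* for a map $\mathcal G:\mathcal M\to\mathcal E$ consists of $u_n\in\mathcal E$, $y_n\in\mathcal M$ and $\tau_n\ge0$ such that

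$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2\tau_n\langle\mathcal G(y_n),y_n-z\rangle-\beta s_n^2,\quad\forall z\in\mathcal M,\tag{7}$$

where $s_n^2=\|u_n-y_n\|^2+\|u_{n+1}-y_n\|^2$. The proximal point method gives a $1$-run with $y_n=u_{n+1}$.

**Lemma 3.1.** *Let ($\mathcal K$1) hold, and let $\mathcal K=\lambda\mathcal G$ on $\mathcal M$ with $\lambda\ge0$. Consider Algorithm 1, or (2) or (3) with the same step size rule. Then $\rho_n\le\bar\rho$ and $\rho_n\to\rho>0$. Inequality (7) holds with $\tau_n=\rho_n\lambda(y_n)$ whenever*

$$\rho_n\|\mathcal K(u_n)-\mathcal K(y_n)\|\le(1-\beta)\|u_n-y_n\|.\tag{8}$$

*In particular, it holds with $\beta=(1-\mu)/2$ for all large $n$.*

**Proof.** We have $\min\{\rho_1,\mu/L\}\le\rho_{n+1}\le\rho_n+\varphi_n$, so $\rho_n\le\bar\rho$ and $\rho_n$ has a positive limit. The left side of (8) is at most $(\mu\rho_n/\rho_{n+1})\|u_n-y_n\|$, which gives the last assertion once the second is proved.

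For Algorithm 1 and for (2), the projection inequality shows that $\|u_{n+1}-z\|^2$ is at most

$$\|u_n-z\|^2-2\rho_n\langle\mathcal K(y_n),y_n-z\rangle-s_n^2+2\langle u_n-\rho_n\mathcal K(y_n)-y_n,u_{n+1}-y_n\rangle.$$

Since $u_{n+1}\in\mathcal E_n$, the last term is at most $2\rho_n\langle\mathcal K(u_n)-\mathcal K(y_n),u_{n+1}-y_n\rangle\le(1-\beta)s_n^2$.

For (3), the last two terms are replaced by $\|u_{n+1}-y_n\|^2-\|u_n-y_n\|^2$. This is at most $-\beta s_n^2$, because $\|u_{n+1}-y_n\|\le(1-\beta)\|u_n-y_n\|$. □

Polynomial boundedness enters only through the next lemma. Its first step is in the spirit of the Sard theorem of [20] and of the independence of residue field and value group in [12].

**Lemma 3.2.** *Let $S\subset\mathbb R^n$ and $\chi:S\to[0,1]$ be definable in a polynomially bounded o-minimal structure. For $P\in S$ and a set $E\ni0$, put*

$$\psi(P,E)=\inf\{\chi(x):x\in S\cap(P+E)\}.$$

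*For each $\nu\in\mathbb N$, let $P^\nu\in S$ and let $E^\nu_1\subset E^\nu_2\subset\cdots$ be nonempty compact convex sets symmetric about $0$. Then the sequence*

$$\phi_k=\inf_{R>0}\ \lim_{\nu,\mathcal U}\psi(P^\nu,RE_k^\nu)$$

*is eventually constant.*

**Proof.** *Step 1: boxes.* Let the parameter $a$ consist of a point $P\in S$ and a basis $e_1,\dots,e_n$. For $t\in[0,\infty)^n$ put

$$B(t)=\Big\{\sum_ic_ie_i:|c_i|\le t_i\Big\},\qquad\psi_a(t)=\psi(P,B(t)).$$

The function $\psi_a(t)$ is definable in $(a,t)$ and nonincreasing in each $t_i$. For $\varepsilon>0$ let

$$V(a,\varepsilon)=\{\psi_a(t):\ \psi_a(t)-\psi_a(2t)\le\varepsilon\}.$$

We claim that there is an integer $C$ such that every $V(a,\varepsilon)$ is a union of at most $C$ intervals, possibly points, of length at most $C\varepsilon$.

Lemma 2.1 bounds the number of intervals. Suppose that the bound on their lengths fails. Lemma 2.1 then gives definable $a(s)$, $\varepsilon(s)>0$, $\alpha(s)$ and $t(s,v)$, for $s>0$ and $v\in[0,1]$, such that

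$$\psi_{a(s)}(t(s,v))=\alpha(s)+sv\,\varepsilon(s)\le\psi_{a(s)}(2t(s,v))+\varepsilon(s).$$

By Lemma 2.2(2), each coordinate $t_i(s,v)$ is eventually zero or is asymptotic to $c_i(v)s^{j_i(v)}$, with $c_i(v)>0$ and $j_i(v)$ in a finite set. Classify $v$ by its eventually zero coordinates and by the numbers $j_i(v)$ and $\lfloor\log_2c_i(v)\rfloor$. There are only countably many classes, so some $v<v'$ share a class.

For large $s$ we then have $t(s,v)\le2t(s,v')$ in every coordinate. Monotonicity gives

$$\alpha(s)+sv\,\varepsilon(s)\ge\psi_{a(s)}(2t(s,v'))\ge\alpha(s)+sv'\varepsilon(s)-\varepsilon(s).$$

Thus $s(v'-v)\le1$ for all large $s$, a contradiction.

*Step 2: general sets.* Let $\Lambda\subset({}^*\mathbb R)^n$ consist of the classes of sequences $(x^\nu)$ such that, for some $k$ and real $R$, $x^\nu\in RE_k^\nu$ for almost all $\nu$. This is an $\mathcal O$-module. It is countably generated: each $E_k^\nu$ contains a basis of its span of maximal volume, and its points have coordinates in $[-1,1]$ in that basis.

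Represent the basis from Lemma 2.3 by bases $(e_i^\nu)$ of $\mathbb R^n$, and let $a^\nu=(P^\nu,(e_i^\nu))$. Let $t_i^{k,\nu}$ be the largest absolute value of the $i$th coordinate on $E_k^\nu$. By Lemma 2.3, the class of $(t_i^{k,\nu}e_i^\nu)_\nu$ lies in $\Lambda$. Hence for each $k$ there are $k'\ge k$ and $R$ with

$$E_k^\nu\subset B(t^{k,\nu})\subset RE_{k'}^\nu\quad\text{for almost all }\nu.$$

It follows that $b_k:=\inf_{R>0}\lim_{\mathcal U}\psi_{a^\nu}(Rt^{k,\nu})$ lies in $[\phi_{k'},\phi_k]$.

Suppose that the nonincreasing sequence $(\phi_k)$ is not eventually constant. Then $(b_k)$ takes infinitely many values. Fix $C+1$ distinct ones, and let $\varepsilon>0$. For each of them, choose $R$ with $\lim_{\mathcal U}\psi_{a^\nu}(Rt^{k,\nu})<b_k+\varepsilon$. For almost all $\nu$, the number $\psi_{a^\nu}(Rt^{k,\nu})$ belongs to $V(a^\nu,\varepsilon)$ and is within $\varepsilon$ of $b_k$. By Step 1, two of the fixed values differ by at most $(C+2)\varepsilon$. This is false for small $\varepsilon$. □

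We next isolate the structure of a finite part of a run. A *chain of rank $m$* consists of points $x_0,\dots,x_N$ and $w_0,\dots,w_{N-1}$ of a Hilbert space, weights $\ell_i>0$, and vectors $\xi_i,z_i\in\mathbb R^m$ for $0\le i<N$. Writing

$$k_{ij}=\|x_i-w_j\|^2-\|x_{i+1}-w_j\|^2,$$

we require, for $0\le i\le j<N$:

(C1) $\|x_i-w_i\|^2\le\ell_i$ and $\|x_{i+1}-w_i\|^2\le\ell_i$;

(C2) $k_{ij}\ge-\ell_i$;

(C3) $|k_{ij}-\langle\xi_i,z_j-z_i\rangle|\le\vartheta|k_{ij}|+\ell_i/\vartheta$ for every $\vartheta\in(0,1]$.

Condition (C2) is an approximate form of self-contractedness [10]. The chain is *supported by* a set $Q\subset\mathbb R^m$ if also

(C4) $z_i\in Q$ and $\langle\xi_i,\zeta-z_i\rangle\ge-\ell_i$ for all $\zeta\in Q$.

These conditions pass to the subchain from $x_s$ to $x_t$. They survive a common translation of the $x_i$ and $w_i$. They also survive *rescaling*, which multiplies $x_i,w_i$ by $c>0$ and $\xi_i,\ell_i$ by $c^2$.

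Write $\ell[s,t)=\sum_{s\le i<t}\ell_i$, and similarly for other sequences. For $j\ge t-1$, telescoping and (C2) give

$$\sum_{s\le i<t}k_{ij}=\|x_s-w_j\|^2-\|x_t-w_j\|^2,\qquad\sum_{s\le i<t}|k_{ij}|\le\|x_s-w_j\|^2+2\ell[s,t).\tag{9}$$

If also $\ell[s,t)\le\varepsilon\le1$, then (C3) with $\vartheta=\sqrt\varepsilon$ gives

$$\sum_{s\le i<t}|k_{ij}-\langle\xi_i,z_j-z_i\rangle|\le\sqrt\varepsilon\Big(1+\sum_{s\le i<t}|k_{ij}|\Big).\tag{10}$$

Finally, a chain is *$\gamma$-bent*, where $\gamma>0$, if for all $s\le t$ there is an index $j\in[s,t]$ with

$$\|x_s-x_j\|+\|x_j-x_t\|\ge(1+\gamma)\|x_s-x_t\|-\gamma^{-1}\ell[s,t)^{1/2}.\tag{11}$$

**Lemma 3.3.** *For each of the following classes there is $\gamma>0$ such that every chain in the class is $\gamma$-bent:*

(1) *the chains supported by a fixed set $Q\subset\mathbb R^m$ that is definable in a polynomially bounded o-minimal structure;*

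(2) *the chains of rank at most $2$ that are supported by some set and satisfy $|\langle\xi_i,z_i\rangle|\le\ell_i$ for all $i$.*

**Proof.** Suppose not. For each $\nu\ge2$, take a subchain for which (11) fails for every $j$, with $\gamma=1/\nu$, $s=0$ and $t=N$. We suppress $\nu$ from the notation, and $o(1)$ refers to $\nu\to\infty$.

The case $j=0$ shows that $\ell[0,N)^{1/2}<\nu^{-2}\|x_0-x_N\|$. Normalize so that $x_0=0$ and $e:=x_N$ is a unit vector. Then $\ell[0,N)=o(1)$, and $\|x_j\|+\|x_j-e\|<1+1/\nu$ for all $j$. Uniformly in $j$, the point $x_j$ is therefore within $o(1)$ of the segment $[0,e]$, and $x_{j+1}$ and $w_j$ are within $o(1)$ of $x_j$.

(1) For $k\ge1$, let $j_k$ be the first index with $\langle x_{j_k},e\rangle\ge2^{-k}$. Then $j_k<N$, and $x_{j_k}=2^{-k}e+o(1)$. Put

$$S=\mathbb R\times Q,\qquad P_j=(\langle w_j,e\rangle,z_j)\in S,\qquad P=P_{N-1}.$$

Let $E_k$ be the convex hull of $\{\pm(P_j-P):j_k\le j<N\}$. These sets increase with $k$. Let $\chi$ be the first coordinate, truncated to $[0,1]$, and define $\phi_k$ as in Lemma 3.2. Since $P_{j_k}\in P+E_k$, we have $\phi_k\le2^{-k}$.

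Fix $k$ and $R$. By (9) and (10), uniformly for $j\ge j_k$,

$$\sum_{i<j_k}\langle\xi_i,z_j-z_i\rangle=2^{1-k}\langle w_j,e\rangle-4^{-k}+o(1).$$

Any $(X,\zeta)\in S\cap(P+RE_k)$ equals $\sum_{j\ge j_k}c_jP_j$ with $\sum c_j=1$ and $\sum|c_j|\le2R+1$. Taking the same combination of the last identities and using (C4), we get

$$2^{1-k}X-4^{-k}=\sum_{i<j_k}\langle\xi_i,\zeta-z_i\rangle+o(1)\ge-o(1).$$

Hence $2^{-k-1}\le\phi_k\le2^{-k}$ for every $k$. This contradicts Lemma 3.2.

(2) For $a=0,\dots,4$, let $i_a$ be the first index with $\langle x_{i_a},e\rangle\ge a/5$. For $a=1,2,3$, put $\Xi_a=25\sum_{i_{a-1}\le i<i_a}\xi_i$. By (9), (10) and the additional hypothesis,

$$\langle\Xi_a,z_{i_b}\rangle=2(b-a)+1+o(1),\qquad b\ge a.$$

By (C4), $t:=\langle\Xi_3,z_{i_2}\rangle\ge-o(1)$. The matrix $(\langle\Xi_a,z_{i_b}\rangle)$ with $a=1,2,3$ and $b=2,3,4$ is therefore

$$\begin{pmatrix}3&5&7\\1&3&5\\t&1&3\end{pmatrix}+o(1).$$

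Its determinant is $(4+o(1))t+4+o(1)>0$. This is impossible, since its rank is at most $2$. □

The next lemma is the core of the argument.

**Lemma 3.4.** *For every integer $m\ge0$ and every $\gamma>0$ there is $C(m,\gamma)$ such that every $\gamma$-bent chain of rank $m$ satisfies*

$$\|x_0-x_N\|^2\le C(m,\gamma)\,\ell[0,N).$$

**Proof.** If $m=0$, then (C3) with $\vartheta=1/2$ gives $|k_{ij}|\le4\ell_i$. By (9) and (C1), $\|x_0-w_{N-1}\|^2\le5\ell[0,N)$, and the assertion follows.

Let $m\ge1$ and $C'=C(m-1,\gamma)$. Suppose that there is a sequence of $\gamma$-bent chains of rank $m$ with $\|x_0-x_N\|=1$ and $\varepsilon:=\ell[0,N)\to0$. All $o(1)$ terms below refer to this sequence and are uniform in the indices.

*Step 1: choice of a scale.* Put

$$p_i=k_{i,N-1}+\ell_i\ge0,\qquad q_i=p_i+\ell_i/\varepsilon.$$

By (9), $p[0,N)=1+o(1)$ and $q[0,N)=2+o(1)$. Let $a$ minimize $p[0,n)-\frac14q[0,n)$ over $0\le n\le N$. Then

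$$p[a,n)\ge\tfrac14q[a,n),\qquad a\le n\le N.\tag{12}$$

Also $p[0,a)\le\frac14q[0,a)\le\frac12+o(1)$. Hence $p[a,N)\ge\frac12-o(1)$, and (9) gives $\|x_a-x_N\|^2\ge\frac12-o(1)$. There is therefore a first index $c>a$ with

$$\|x_c-x_a\|^2\ge q[a,c)/64.$$

Rescale the chain, and with it $p_i$ and $q_i$, so that $q[a,c)=1$. Then

$$\ell[a,c)\le\varepsilon,\qquad\sum_{a\le i<c}|k_{i,N-1}|\le1.\tag{13}$$

For $a\le j<c$ we have $\|x_j-x_a\|\le\frac18q[a,j)^{1/2}$, and $x_{j+1}$ and $w_j$ are within $o(1)$ of $x_j$.

Let $b$ be the first index with $q[a,b)\ge1/4$. Then $\|x_b-x_a\|\le\frac1{16}+o(1)$. Thus $b<c$ and

$$\|x_c-x_b\|\ge\tfrac1{16}-o(1).\tag{14}$$

*Step 2: reduction of the rank.* Put

$$\Xi=\sum_{a\le i<b}\xi_i,\qquad\zeta=z_{N-1}-z_{c-1}.$$

By (12), $\sum_{a\le i<b}k_{i,N-1}\ge\frac1{16}-\varepsilon$. By (9), $\sum_{a\le i<b}|k_{ij}|\le\frac1{64}+o(1)$ for $b\le j<c$. Hence (10) and (13) give, eventually,

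$$\langle\Xi,\zeta\rangle\ge\tfrac1{16}-\tfrac1{64}-o(1)\ge\tfrac1{32}.$$

For $i,j\in[b,c)$, relations (9) and (10) also give

$$|\langle\Xi,z_j-z_i\rangle|=2|\langle x_b-x_a,w_j-w_i\rangle|+o(1)\le\|x_j-x_i\|+o(1).\tag{15}$$

For $b\le i<c$ define

$$\xi_i'=\xi_i-\frac{\langle\xi_i,\zeta\rangle}{\langle\Xi,\zeta\rangle}\,\Xi\in\zeta^\perp,\qquad\omega_i=\frac{|\langle\xi_i,\zeta\rangle|}{\langle\Xi,\zeta\rangle}.$$

By (C3) with $\vartheta=1$, we have $\omega_i\le64(|k_{i,N-1}|+|k_{i,c-1}|+\ell_i)$. Since $\|x_b-w_{c-1}\|\le\frac3{16}+o(1)$, relations (9) and (13) give $\omega[b,c)\le100$ eventually.

Let $b\le s<t\le c$, and let $D$ be the diameter of $\{x_s,\dots,x_t\}$. By (15),

$$|\langle\xi_i-\xi_i',z_j-z_i\rangle|\le\omega_i(D+o(1)),\qquad s\le i\le j<t.$$

On this subchain, replace $\xi_i$ by $\xi_i'$, replace $z_i$ by its orthogonal projection onto $\zeta^\perp$, and enlarge $\ell_i$ to $\ell_i+\omega_i(D+o(1))$. The result is a chain of rank $m-1$. It is still $\gamma$-bent, because its weights have only increased.

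Apply the induction hypothesis between two points that realize $D$. We obtain $D^2\le C'\omega[s,t)D+o(1)$, and hence

$$\|x_s-x_t\|\le D\le C'\omega[s,t)+o(1).\tag{16}$$

*Step 3: the contradiction.* Fix an integer $n$ with $(1+\gamma)^n/16>100C'$. Start with the segment from $x_b$ to $x_c$, and subdivide every edge by (11), repeating this $n$ times. This gives a polygon with at most $2^n$ edges whose vertices are taken in order from $x_b,\dots,x_c$.

By (11), (13) and (14), its length is at least $(1+\gamma)^n/16-o(1)$. By (16), its length is at most $100C'+o(1)$. This is a contradiction. □

It remains to replace the polynomial constraints by linear ones. Suppose that $\mathcal M$ has the form (1) and contains $0$. Put

$$\hat Tz=\big(Tz,(\langle\nabla h_k(0),z\rangle)_{k\le l}\big),\qquad\hat Q=Q\times\prod_{k\le l}(-\infty,-h_k(0)].$$

By convexity, $\hat T(\mathcal M)\subset\hat Q$.

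**Lemma 3.5.** *Let the $h_k$ have degree at most $d$, and let $B$ be a closed ball centred at $0$. Let $v\in\mathcal E$ and $\delta>0$ satisfy $\langle v,z\rangle\ge-\delta$ for all $z\in\mathcal M$. Then there is $\xi\in\mathbb R^{m+l}$ with $\langle\xi,\cdot\rangle\ge-2\delta$ on $\hat Q$ and*

$$|\langle v,z\rangle-\langle\xi,\hat Tz\rangle|\le\vartheta|\langle v,z\rangle|+10c_d\,\delta/\vartheta,\qquad z\in\mathcal M\cap B,\quad0<\vartheta\le1.$$

**Proof.** For $(\alpha,\zeta)\in\mathbb R^l\times\mathbb R^m$ put

$$\Phi(\alpha,\zeta)=\inf\{\langle v,z\rangle:\ z\in B,\ h_k(z)\le\alpha_k\ (k\le l),\ Tz+\zeta\in Q\}.$$

This function is convex and bounded below. It is lower semicontinuous because $B$ is weakly compact, and $-\delta\le\Phi(0,0)\le0$. It therefore has an affine minorant $-2\delta-\langle\eta,\alpha\rangle-\langle\xi^0,\zeta\rangle$. Since $\Phi(\alpha,0)\le0$ for $\alpha\ge0$, we have $\eta\ge0$. Thus

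$$\langle v,z\rangle+\sum_k\eta_kh_k(z)+\langle\xi^0,\zeta-Tz\rangle\ge-2\delta,\qquad z\in B,\ \zeta\in Q.\tag{17}$$

Put $\xi=(\xi^0,-\eta)$. Taking $z=0$ in (17) gives

$$\sum_k\eta_kh_k(0)+\langle\xi^0,\zeta\rangle\ge-2\delta,\qquad\zeta\in Q,\tag{18}$$

which proves the assertion on $\hat Q$.

Now put

$$v'=v-\hat T^*\xi,\qquad H(z)=\sum_k\eta_k\big(h_k(z)-h_k(0)-\langle\nabla h_k(0),z\rangle\big).$$

Taking $\zeta=0$ in (17) and using $h_k(0)\le0$ gives $\langle v',z\rangle+H(z)\ge-2\delta$ on $B$. The convex polynomial $\theta\mapsto H(\theta z)$ vanishes at $0$ together with its derivative. By (5), $H(\pm\theta z)\le c_d\theta^2H(z)$ for $0<\theta\le1$. Testing at $\pm\theta z$, we get

$$|\langle v',z\rangle|\le2\delta/\theta+c_d\theta H(z),\qquad z\in B.$$

If $z\in\mathcal M$, then $h_k(z)\le0$ and (18) give

$$H(z)\le\langle\xi,\hat Tz\rangle+2\delta\le|\langle v,z\rangle|+|\langle v',z\rangle|+2\delta.$$

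Take $\theta=\vartheta/(2c_d)$ and absorb the term containing $v'$ into the left side. □

**Theorem 3.6.** *Let $\mathcal M$ have the form (1), with all $h_k$ of degree at most $d$. Assume that $Q$ is definable in a polynomially bounded o-minimal structure, or that $m+l\le2$. Let $\mathcal G:\mathcal M\to\mathcal E$ be any map satisfying (6) for some $r^*\in\mathcal M$ and $\kappa\ge1$. Then every $\beta$-run for $\mathcal G$ satisfies*

$$\|u_s-u_t\|^2\le C\big(\|u_s-r^*\|^2-\|u_t-r^*\|^2\big),\qquad s\le t,$$

*where $C$ depends only on $Q,l,d,\kappa$ and $\beta$. In particular, $\{u_n\}$ converges strongly.*

**Proof.** Translate so that $r^*=0$, and put $F(y)=\langle\mathcal G(y),y\rangle$. By (6) with $z=y$, we have $F\ge0$ on $\mathcal M$. Let $\Delta_n=\|u_n\|^2-\|u_{n+1}\|^2$. Inequality (7), first with $z=0$ and then with general $z\in\mathcal M$, gives

$$2\tau_nF(y_n)+\beta s_n^2\le\Delta_n,\qquad2\langle u_{n+1}-u_n+\tau_n\mathcal G(y_n),z\rangle\ge-\Delta_n.\tag{19}$$

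Fix $s<t$. Let $s=n_0<\dots<n_{N-1}$ be the indices $n\in[s,t)$ at which $F(y_n)=\min_{s\le n'\le n}F(y_{n'})$, and put $n_N=t$. Define

$$x_i=u_{n_i},\qquad w_i=y_{n_i},\qquad\delta_i=\Delta[n_i,n_{i+1}),$$

$$g_i=2\sum_{n_i\le n<n_{i+1}}\tau_n\mathcal G(y_n),\qquad v_i=2(x_{i+1}-x_i)+g_i.$$

By (19), $\langle v_i,\cdot\rangle\ge-\delta_i$ on $\mathcal M$.

If $n_i\le n<n_{i+1}$ and $j\ge i$, then $F(w_j)\le F(w_i)\le F(y_n)$. Thus (6) and (19) give $|\langle g_i,w_j\rangle|\le2\kappa\delta_i$. Since $k_{ij}=\delta_i+\langle v_i-g_i,w_j\rangle$, we obtain

$$k_{ij}\ge-2\kappa\delta_i,\qquad|k_{ij}-\langle v_i,w_j\rangle|\le(1+2\kappa)\delta_i,\qquad i\le j.\tag{20}$$

By (19) and the case $j=i$ of (20),

$$\|x_i-w_i\|^2\le\delta_i/\beta,\qquad\|x_{i+1}-w_i\|^2\le(\beta^{-1}+2\kappa)\delta_i.\tag{21}$$

Let $\varepsilon>0$. Apply Lemma 3.5 to $v_i$ and $\delta_i+\varepsilon$, with a ball containing all the $w_j$, to obtain $\xi_i$. Put $z_j=\hat Tw_j\in\hat Q$. By (20) and (21), $|\langle v_i,w_i\rangle|$ is at most a constant times $\delta_i$. By Lemma 3.5 with $\vartheta=1$, $|\langle\xi_i,z_i\rangle|$ is then at most a constant times $\delta_i+\varepsilon$.

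Consequently there is $C_1=C_1(d,\kappa,\beta)$ such that the weights $\ell_i=C_1(\delta_i+\varepsilon)$ satisfy $|\langle\xi_i,z_i\rangle|\le\ell_i$ and (C1)–(C4). Here (C1) follows from (21), (C2) from (20), (C3) from (20) and Lemma 3.5, and (C4) from Lemma 3.5. We have built a chain of rank $m+l$ supported by $\hat Q$.

After a common translation of the $z_j$, it is supported by the fixed set $Q\times(-\infty,0]^l$. In the definable case, Lemma 3.3(1) therefore shows that it is $\gamma$-bent with $\gamma=\gamma(Q,l)$. If $m+l\le2$, apply Lemma 3.3(2) to the untranslated chain instead. Lemma 3.4 now gives

$$\|u_s-u_t\|^2\le C(m+l,\gamma)\,C_1\big(\|u_s\|^2-\|u_t\|^2+N\varepsilon\big).$$

Let $\varepsilon\to0$. Since $\|u_n\|$ is nonincreasing, the resulting estimate shows that $\{u_n\}$ is a Cauchy sequence. □

**Theorem 3.7.** *Let $\mathcal M$ have the form (1). Assume that $Q$ is definable in a polynomially bounded o-minimal structure, or that $m+l\le2$. Let $\mathcal K$ satisfy ($\mathcal K$1)–($\mathcal K$3). Then the sequence $\{u_n\}$ of Algorithm 1 converges strongly to a point of $\mathrm{VI}(\mathcal M,\mathcal K)$. The same holds for (2) and (3) with the same step size rule.*

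**Proof.** By Lemma 3.1, a tail of the sequence is a run for $\mathcal G$. By Lemma 2.4 and Theorem 3.6, $u_n\to\hat u$ in norm. By (19), $\|u_n-y_n\|\to0$. Passing to the limit in Step 1 gives $\hat u=P_{\mathcal M}(\hat u-\rho\mathcal K(\hat u))$ with $\rho>0$. Hence $\hat u\in\mathrm{VI}(\mathcal M,\mathcal K)$. □

We turn to the converse. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. For $k\ge1$ put

$$N_k=8^k,\qquad\alpha_k=2^{-k^2},\qquad\delta_k=\alpha_k/N_k,\qquad\sigma_k=\exp(-8N_k),$$

and put $\sigma_0=1$. Define

$$a=\sum_{k\ge1}\delta_ke_k,\qquad b=\sum_{k\ge1}\alpha_ke_k,\qquad f(u)=\frac12\sum_{k\ge0}\sigma_k\langle u,e_k\rangle^2.$$

The *exponential cone* is the closed convex cone

$$Q_{\exp}=\operatorname{cl}\{\zeta\in\mathbb R^3:\ \zeta_1>0,\ \zeta_3\ge\zeta_1\exp(-\zeta_2/\zeta_1)\}.$$

**Theorem 3.8.** *Let*

$$\mathcal M=\{u\in\ell_2:(\langle a,u\rangle,\langle b,u\rangle,\langle e_0,u\rangle)\in Q_{\exp}\},\qquad\mathcal G=\nabla f,$$

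*so that $\mathrm{VI}(\mathcal M,\mathcal G)=\{0\}$. For every $\beta\in(0,1]$ and $\bar\tau>0$ there is $u_1\in\mathcal M$ with the following property. Every $\beta$-run for $\mathcal G$ that starts at $u_1$ and has $0<\inf_n\tau_n\le\sup_n\tau_n\le\bar\tau$ converges weakly to $0$ and satisfies $\|u_n\|\ge1/2$ for all $n$.*

**Proof.** As in [1,15], the iterates will turn from each basis vector toward the next. We construct an approximate continuous trajectory and compare the run with it, in the manner surveyed in [25].

The tangent inequality $\exp(-s)\ge\exp(1-R)(R-s)$, together with $\zeta_3\ge0$ on $Q_{\exp}$, gives

$$\langle b-Ra,y\rangle\ge-\exp(R)\langle e_0,y\rangle,\qquad y\in\mathcal M,\ R\in\mathbb R.\tag{22}$$

*Step 1: one turn.* Fix $k\ge2$. For $0\le\theta\le\pi/2$ put

$$p(\theta)=\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad w=\langle a,p\rangle\in(0,\sqrt2\,\delta_k],\qquad R=\langle b,p\rangle/w.$$

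The vector $b-Ra$ is orthogonal to $p$. Hence

$$b-Ra=cp'+h_-+h_+,$$

where $h_-$ is supported on the indices $1,\dots,k-1$ and $h_+$ on the indices from $k+2$ on. A direct computation gives

$$c=wR'=\frac{\delta_k\alpha_{k+1}-\delta_{k+1}\alpha_k}{w}=\frac{7\delta_k\alpha_{k+1}}{8w}\ge\frac{\alpha_{k+1}}2.$$

Thus $R$ increases from $R(0)=N_k$. It reaches $2N_k$ at the angle $\theta_k$ with $\cot\theta_k=\frac38\,4^{-k}$. On $[0,\theta_k]$ we have

$$\|h_-\|\le N_k,\qquad\|h_+\|\le2\alpha_{k+2},\qquad c\le\|b-Ra\|\le2N_k.$$

Put $\omega=w\exp(-2R)$, and let $\theta(t)$ go from $0$ to $\theta_k$ with speed

$$\dot\theta=c\omega=\tfrac78\delta_k\alpha_{k+1}\exp(-2R).$$

The duration $T_k$ of this stage and the integral of $\omega$ over it satisfy

$$1\le T_k\le\frac{2\exp(4N_k)}{\delta_k\alpha_{k+1}},\qquad\int\omega\,dt=\int\frac{d\theta}c\le\frac\pi{\alpha_{k+1}}.\tag{23}$$

Let $z=p+z_0e_0$, where $z_0=w\exp(-R)$. Then $z\in\mathcal M$ and $1\le\|z\|\le2$. Moreover,

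$$f(z)\le\tfrac12(\omega w+\sigma_k),\qquad|dz_0/d\theta|\le(1+2N_k)\exp(-N_k).$$

For $y\in\mathcal M$, inequality (22) and Young's inequality give

$$\begin{aligned}-\langle\dot p,y\rangle&\le\omega\exp(R)\langle e_0,y\rangle+\omega\langle h_-,y\rangle+2\omega\alpha_{k+2}\|y\|\\&\le f(y)+\frac{\omega w}2+\frac{\omega^2N_k^2}{2\sigma_{k-1}}+2\omega\alpha_{k+2}\|y\|.\end{aligned}$$

We have $\langle\dot p,p\rangle=0$ and $\omega/\sigma_{k-1}\le\exp(-N_k)$. Hence

$$f(z)-f(y)+\langle\dot z,z-y\rangle\le\varepsilon(t)(1+\|y\|),\qquad y\in\mathcal M,\tag{24}$$

where

$$\varepsilon(t)=\omega w+2\omega\alpha_{k+2}+\omega N_k^2\exp(-N_k)+\sigma_k+|\dot z_0|.$$

By (23), the integrals of the first two terms are $O(\delta_k/\alpha_{k+1})=O(2^{-k})$ and $O(\alpha_{k+2}/\alpha_{k+1})=O(4^{-k})$. The integrals of the other three terms, and that of $\|\dot z\|^2$, are at most $2^{O(k^2)}\exp(-8^k)$. The end of stage $k$ is within $O(4^{-k})$ of the start of stage $k+1$.

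Now run the stages $k_0,k_0+1,\dots$ in succession. We obtain a piecewise smooth curve $z:[0,\infty)\to\mathcal M$ satisfying (24). If $J$ is the sum of the norms of its jumps, then

$$J+\int_0^\infty\big(\varepsilon(t)+\|\dot z\|^2\big)\,dt=O(2^{-k_0}).\tag{25}$$

*Step 2: comparison.* Take $u_1=z(0)$. By convexity of $f$, inequality (7) implies

$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2-2\tau_n(f(y_n)-f(y))-\beta s_n^2,\qquad y\in\mathcal M.\tag{26}$$

With $y=0$, this gives $\|u_n\|\le2$, $\|y_n\|\le2+2/\sqrt\beta$, $s_n\to0$ and $f(y_n)\to0$. Every coordinate of $u_n$ therefore tends to $0$, so $u_n\rightharpoonup0$.

Let $t_n=\sum_{i<n}\tau_i$, and let $x(t)$ be the piecewise linear curve with $x(t_n)=u_n$. Put $\bar u_n=(u_n+u_{n+1})/2$. On $(t_n,t_{n+1})$ we have $\|x-y_n\|\le s_n$, and (26) with $y=z(t)$ reads

$$\langle\dot x,\bar u_n-z\rangle\le f(z)-f(y_n)-\frac{\beta s_n^2}{2\tau_n}.$$

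Combining this with (24), we get, away from the jumps,

$$\begin{aligned}\frac12\frac d{dt}\|x-z\|^2&\le\langle\dot x,x-\bar u_n\rangle+\varepsilon(t)(1+\|y_n\|)+s_n\|\dot z\|-\frac{\beta s_n^2}{2\tau_n}\\&\le\langle\dot x,x-\bar u_n\rangle+\Big(3+\frac2{\sqrt\beta}\Big)\varepsilon(t)+\frac{\bar\tau}{2\beta}\|\dot z\|^2.\end{aligned}$$

The first term has integral zero over $(t_n,t_{n+1})$. The jumps increase $\|x-z\|^2$ by at most $8J$ in total. By (25),

$$\|u_n-z(t_n)\|^2\le C(\beta,\bar\tau)\,2^{-k_0}.$$

For large $k_0$ this is at most $1/4$, and then $\|u_n\|\ge1/2$. □

**Theorem 3.9.** *Fix the parameters $\rho_1$, $\mu$ and $\{\varphi_n\}$ of Algorithm 1. For an o-minimal structure $\mathfrak S$ on the real field, the following are equivalent.*

(1) *$\mathfrak S$ is polynomially bounded.*

(2) *Algorithm 1 converges strongly from every $u_1\in\mathcal M$, in every real Hilbert space, whenever $\mathcal M$ has the form (1) with $Q$ definable in $\mathfrak S$ and $\mathcal K$ satisfies ($\mathcal K$1)–($\mathcal K$3).*

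(3) *Statement (2) holds in the special case where $\mathcal E=\ell_2$, $l=0$, $Q\subset\mathbb R^3$ is a cone, and $\mathcal K$ is linear, compact, self-adjoint and positive definite.*

**Proof.** Theorem 3.7 gives (1)⇒(2), and (2)⇒(3) is clear.

Suppose that $\mathfrak S$ is not polynomially bounded. By Lemma 2.2(1), $Q_{\exp}$ is definable. Take $\mathcal M$ and $f$ from Theorem 3.8, and let $\mathcal K=(\mu/\bar\rho)\nabla f$. Then (8) holds for all $n$ with $\beta=1-\mu$. By Lemma 3.1, Algorithm 1 generates a $\beta$-run for $\nabla f$ with $\tau_n=\mu\rho_n/\bar\rho\le1$ and $\inf_n\tau_n>0$. Theorem 3.8 shows that (3) fails. □

## 4 Illustrations

The examples below are applications of the theorems; no numerical experiments are reported.

**Example 4.1.** The test problem of [26] has $\mathcal M=\{u\in\ell_2:\|u\|^2\le9\}$ and $\mathcal K(u)=(5-\|u\|)u$ on $\mathcal M$. Extend $\mathcal K$ to $\ell_2$ by composing it with $P_{\mathcal M}$. Theorem 3.7 applies with $\mathcal G(u)=u$ and $\lambda(u)=5-\|u\|$. It still applies if $\mathcal G$ is replaced by any angle-bounded polynomial, $\lambda$ by any nonnegative Lipschitz function, and the ball by any nonempty bounded set (1) with semialgebraic $Q$.

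**Example 4.2.** Let $A$ and $B_k$ be bounded linear operators, with ranges that need not be closed. Let $a_i\in\mathcal E$, and let $S_0,\dots,S_m$ be real symmetric matrices. Suppose that $\frac12\|Au-b\|^2$ attains its minimum subject to

$$\|B_ku-b_k\|\le\varepsilon_k\quad(k\le l),\qquad S_0+\sum_{i=1}^m\langle a_i,u\rangle S_i\succeq0.$$

Then Algorithm 1 converges strongly to a minimizer. Strict feasibility is not needed, and $\varepsilon_k=0$ is allowed.

The projected Landweber iteration $u_{n+1}=P_{\mathcal M}(u_n-\rho A^*(Au_n-b))$ with $0<\rho\|A\|^2<1$ also converges strongly. Indeed, it is the proximal point method for the same objective in the equivalent inner product $\langle(I-\rho A^*A)\cdot,\cdot\rangle$, so Lemma 2.4 and Theorem 3.6 apply in that inner product.

**Example 4.3.** In the definition of $Q_{\exp}$, replace $\exp(-s)$ by $\max\{0,1-s/n\}^n$ for a positive integer $n$. The resulting cone is convex and semialgebraic. Keep the functionals and the operator used in the proof of Theorem 3.9. For every $n$, Algorithm 1 converges strongly from every feasible starting point. For the limiting cone $Q_{\exp}$, it does not.

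## 5 Conclusion

For feasible sets of the form (1) and operators satisfying ($\mathcal K$1)–($\mathcal K$3), we determined exactly which o-minimal structures make a viscosity step unnecessary for strong convergence: they are the polynomially bounded ones. Finite-dimensional semidefinite and power cone constraints preserve strong convergence, whereas a single exponential cone constraint can destroy it.

Several limits should be kept in mind. The constant in (4) is not explicit, and no rate of norm convergence is claimed. The limit is not claimed to be the solution of least norm. Finally, the results do not cover all quasimonotone operators, or even all monotone ones, because the proof depends on inequality (6).
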